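\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{Toward Optimal Caching with Rough Predictions:\\ An Exponential Law for Bounded Relative Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learned caches aim to close the hit-rate gap between \textsc{LRU} and the offline optimum. Consistency guarantees show that exact predictions close it. Once every prediction is off by even one percent, however, the standard error bounds can become vacuous.

We determine the optimal gap under relative error. Suppose that each predicted reuse time lies between the true value and $\mu$ times that value, and that the cache is $r$ times as large as that of the optimum, for an integer $r\ge1$. The best achievable worst-case hit-rate gap is $\Theta\big((1-1/\mu)^r/r\big)$, with absolute constants. Without predictions it is $\Theta(1/r)$, so a predictor of any fixed accuracy makes the gap fall exponentially with memory. The upper bound is attained by a deterministic logarithmic-time algorithm that is given $\mu$, and each prediction outside the stated range adds at most five misses to the bound. The lower bound holds for randomized algorithms that may refresh their predictions at every step. When reuse distances are predicted instead, with integers $\mu\ge2$ and $r\ge8$, the optimal randomized competitive ratio also approaches $1$ exponentially in $r/\mu$. In that setting both randomization and predictions are necessary.
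\end{abstract}

\section{Introduction}

GPU memory holds only a small part of the data that model inference reuses, so the eviction policy matters. Chen et al.~\cite{laru} measure hit-rate gaps of up to $28.7\%$ between \textsc{LRU} and Belady's offline optimum~\cite{belady} on inference workloads. They recover part of this gap by predicting next-request times with a boosted-tree model. An operator who wants to recover more can improve the predictor or add memory. This paper determines what each option buys in the worst case.

\paragraph{Existing consistency guarantees and their limitations.}
The algorithm \textsc{LARU} of~\cite{laru} is optimal under exact predictions and $O(k)$-competitive under arbitrary ones, where $k$ is the cache size. It either predicts once per request (\textsc{Async}) or predicts again for the candidates at each eviction (\textsc{Sync}). A useful predictor is neither exact nor arbitrary, and its errors are naturally relative. For example, \textsc{LRB}~\cite{lrb} regresses the logarithm of the time to the next request. Consistency and robustness do not say how much such a predictor helps, or which mode should use it.

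\paragraph{Existing smoothness bounds and relative error.}
Bounds for intermediate errors are usually stated in terms of the total absolute error $\eta$~\cite{lv,rohatgi,wei,sk24}. Skachkov et al.~\cite{sk26} recently obtained the optimal dependence on $\eta$. They also bound the excess misses by the number of inexact predictions. Now consider a cyclic scan of $3k$ items, with $k$ large and every reuse time overestimated by $1\%$. The optimum misses on about two thirds of the requests, every finite prediction is inexact, and $\eta$ exceeds the number of requests. All of these bounds then allow a hit rate of zero.

\subsection{Our contributions}

Call a predicted reuse time \emph{accurate} if it lies between the true value and $\mu$ times that value. Let $q=1-1/\mu$. The online cache has size $K=rk$ for an integer $r\ge1$, and the optimum has size $k$. There are $n$ requests, of which $B$ have inaccurate predictions.

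\begin{itemize}
\item \textbf{An exponential upper bound.} A parameter-free rule has at most $(q^r+q/k)\,n+B$ more misses than the optimum (Theorem~\ref{thm:basic}). In the example above, it is within one percentage point of the optimal hit rate with no extra memory. A refinement that is given $\mu$ has at most $O(q^r/r)\,n+5B$ more misses than the optimum (Theorem~\ref{thm:upper}). Both are deterministic and use $O(K)$ space and $O(\log K)$ amortized time per request.

\item \textbf{A matching lower bound.} For all $\mu>1$, $r$ and $k$, every randomized algorithm has a worst-case gap of $\Omega(q^r/r)$, even with accurate \textsc{Sync} predictions (Theorem~\ref{thm:lower}). Refreshing predictions therefore improves the optimal gap by at most a constant factor. In contrast, \textsc{LARU} in \textsc{Sync} mode has a gap of $\Omega(q/r)$ (Proposition~\ref{prop:laru}).

\item \textbf{Competitive ratios exponentially close to one.} Suppose that reuse \emph{distances} are predicted to within a factor $\mu$, with integers $\mu\ge2$ and $r\ge8$. Then the optimal randomized competitive ratio lies between $1+4^{-r/\mu}/(620r)$ and $1+12\cdot2^{-r/(128\mu)}/r$ (Theorems~\ref{thm:dist} and~\ref{thm:distlower}). Without either randomization or predictions, the $1+\Theta(1/r)$ rate of Sleator and Tarjan~\cite{st} is optimal.
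\end{itemize}

\section{Preliminaries}

Requests $\sigma_1,\dots,\sigma_n$ to unit-size items arrive online. Caches start empty, load an item only when it is requested, and may discard items at any time. A cache of \emph{size} $k$ holds at most $k$ items besides the one being served, so it has $k+1$ slots in total. We write $\ALG$ for the number of misses of an online cache of size $K=rk$, and $\OPT_k$ for the offline minimum at size $k$. Here $k$ and $r$ are positive integers. The \emph{hit-rate gap} is $(\ALG-\OPT_k)/n$. An algorithm is $c$-competitive if $\E[\ALG]-c\,\OPT_k$ is bounded above by a constant independent of the input. Inputs are fixed before the algorithm's random choices.

\paragraph{Predictions.}
Let $\nu_t$ be the time of the next request to $\sigma_t$, or $\infty$ if there is none. The \emph{reuse time} is $y_t=\nu_t-t$. Request $t$ comes with a prediction $\hat y_t\in\{1,2,\dots,\infty\}$. For a real $\mu\ge1$, it is \emph{accurate} if
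\[
y_t\le\hat y_t\le\mu y_t .
\]
In particular, the accurate prediction for an item that never returns is $\infty$. Two-sided errors reduce to this form: if $y_t/\alpha\le p_t\le\beta y_t$, then $\lfloor\alpha p_t\rfloor$ is accurate for $\mu=\alpha\beta$. Our algorithms use only one prediction per request, available when that request arrives. In the stronger \textsc{Sync} model, at any time $s$ the algorithm may also obtain, for any item seen so far, an estimate in $[\nu-s,\,\mu(\nu-s)]$ of the time remaining until its next request $\nu$.

\paragraph{Entries.}
We call each index $t$ an \emph{entry}. An entry with $\nu_t<\infty$ is \emph{kept} if its item stays cached until $\nu_t$, and \emph{lost} otherwise. The number of hits equals the number of kept entries. A time $x$ \emph{stabs} entry $t$ if $t<x<\nu_t$.

\begin{lemma}\label{lem:stab}
For every run of an algorithm and every finite set $X$ of times,
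\[
\ALG-\OPT_k\le k|X|-\#\{\text{kept entries stabbed by }X\}+\#\{\text{lost entries not stabbed by }X\}.
\]
\end{lemma}
\begin{proof}
The entries stabbed by $x$ belong to distinct items other than $\sigma_x$, so the optimum keeps at most $k$ of them. Its hits are thus at most $k|X|$ plus the number of unstabbed entries with $\nu_t<\infty$. Subtract the algorithm's hits.
\end{proof}

For example, \textsc{LRU} loses only entries with $y_t>K+1$. The multiples of $K+1$ stab all of these, so its gap is at most $1/r$.

\section{The \textsc{Deadline} algorithm}

\paragraph{Predictions as commitments.}
Entry $t$ receives the \emph{deadline} $d_t=t+\hat y_t$, which is never revised. The cache discards overdue entries and otherwise evicts the entry with the latest deadline. Apart from discarding eagerly, this \emph{basic rule} is the corrector of Skachkov et al.~\cite{sk26}. Its analysis under relative error rests on two observations. First, evicting an entry with deadline $T$ commits the cache to $K$ hits by time $T$, if predictions are accurate. Second, the evicted entry spans at least a $1/\mu$ fraction of the time from its request to $T$. To collect $K=rk$ such entries, the optimum must fill its cache $r$ times, and by then only a $q^r$ fraction of the time is left.

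\paragraph{Design of \textsc{Deadline}.}
When $\mu$ is large, a late deadline can hide a very short reuse time. The \emph{full rule} therefore protects recent entries that might return soon. Under this rule, entry $t$ is \emph{protected at time $s$} if
\[
\mu>3/2,\qquad \hat y_t\le\mu K/2,\qquad\text{and}\qquad s-t\le K/2 .
\]
Under the basic rule nothing is protected.

\begin{algorithm}[h]
\caption{\textsc{Deadline}}
\begin{algorithmic}[1]
\STATE $C\gets\emptyset$
\FOR{$s=1,\dots,n$}
\STATE If $C$ has an entry for $\sigma_s$, record a hit and remove that entry; otherwise record a miss
\STATE Discard every $t\in C$ with $d_t\le s$ or $d_t=\infty$
\STATE If $|C|=K+1$, evict an unprotected entry with the largest deadline
\STATE Insert entry $s$ with deadline $d_s=s+\hat y_s$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithm description.}
At most $K/2$ entries are protected at once, so Line 5 is well defined. Balanced search trees and a queue of protected entries give $O(K)$ words of space and $O(\log K)$ amortized time per request.

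An entry evicted in Line 5 is a \emph{victim}, and every other entry is a \emph{survivor}. Let $C_s$ be the set $C$ just after Line 5 at time $s$. If $t\in C_s$, or if $t$ is evicted at time $s$, then $t<s<\min(\nu_t,d_t)$ and $d_t<\infty$. An accurate survivor that belongs to some $C_s$ is kept, and an accurate lost entry is a victim.

Given $X$, let $G$ count the survivors in $\bigcup_{s\in X}C_s$, and let $U$ count the accurate victims not stabbed by $X$. Each inaccurate entry affects only one of the two counts in Lemma~\ref{lem:stab}, according to whether it is stabbed. Hence
\begin{equation}\label{eq:account}
\ALG-\OPT_k\le k|X|-G+U+B .
\end{equation}

Call a time $s$ \emph{tight} if an eviction occurs at $s$ and every unprotected member of $C_s$ is a survivor. In that case $|C_s|=K$. The next two lemmas make the two observations precise.

\begin{lemma}\label{lem:chain}
If a victim with deadline $d$ is evicted at time $e$, there is a tight time $s\in[e,d)$ such that every unprotected member of $C_s$ has deadline at most $d$.
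\end{lemma}
\begin{proof}
Use backward induction on $e$. By Line 5, the unprotected members of $C_e$ have deadlines at most $d$. If none is a victim, take $s=e$. Otherwise one of them is evicted after $e$, and we apply the induction hypothesis to it.
\end{proof}

\begin{lemma}\label{lem:greedy}
Let $V$ be a set of accurate victims $t$ with $t\ge a$ and $d_t\ge T$. Define the \emph{greedy points} by $c_0=a$ and $c_{j+1}=\min\{\nu_t:t\in V,\ t\ge c_j\}-1$, where $\min\emptyset=\infty$. They increase strictly while finite. Each $t\in V\cap[c_j,c_{j+1})$ is stabbed by every time in $(t,c_{j+1}]$. Moreover,
\[
T-c_j\le q^j(T-a)+\sum_{i<j}q^i .
\]
\end{lemma}
\begin{proof}
Every victim has $\nu_t\ge t+2$, so the points increase. The stabbing claim follows from the definition. Accuracy gives
\begin{equation}\label{eq:contract}
\nu_t\ge t+(d_t-t)/\mu=qt+(1-q)d_t .
\end{equation}
Thus $T-c_{j+1}\le q(T-c_j)+1$, and the bound follows by induction.
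\end{proof}

\begin{theorem}\label{thm:basic}
For every $\mu\ge1$, the basic rule satisfies $\ALG\le\OPT_k+(q^r+q/k)\,n+B$.
\end{theorem}
\begin{proof}
If there is no eviction, take $X=\emptyset$ in~\eqref{eq:account}. Otherwise the last eviction time is tight, and we work backward from it.

For a tight time $s$, let $a$ be the last earlier tight time with $C_a\cap C_s=\emptyset$, or $a=1$ if there is none. Call $[a,s)$ the \emph{standard epoch} of $s$, and put $D=s-a$. All $K$ members of $C_s$ are survivors lying in $[a,s)$, so $D\ge K$.

Every victim $t\in[a,s)$ has $d_t>s$. Indeed, Lemma~\ref{lem:chain} gives a tight time $s'\in(a,d_t)$ such that all deadlines in $C_{s'}$ are at most $d_t$. If $s'\ge s$, we are done. Otherwise, by the choice of $a$, the set $C_{s'}$ contains a member of $C_s$, and the deadline of that member exceeds $s$.

Apply Lemma~\ref{lem:greedy} to the accurate victims in $[a,s)$, with $T=s+1$. This gives
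\begin{equation}\label{eq:remain}
s-c_j\le q^jD+(q+q^2+\dots+q^j).
\end{equation}
Let $X_j=\{s\}\cup\{c_i:1\le i\le j,\ c_i<s\}$. An accurate victim $t\in[a,s)$ that $X_j$ does not stab satisfies
\begin{equation}\label{eq:left}
t\ge c_j\qquad\text{and}\qquad c_{j+1}<\nu_t\le s .
\end{equation}
Different entries have different finite values of $\nu_t$. So $X_{r-1}$ leaves at most $q^rD+rq\le(q^r+q/k)D$ accurate victims of the epoch unstabbed. Its cost $k|X_{r-1}|\le K$ is offset by the $K$ survivors in $C_s$.

Continue from $a$ until time $1$ is reached. The epochs are disjoint and contain all victims. Summing over them in~\eqref{eq:account} proves the theorem.
\end{proof}

Taking $\mu=1$, $r=1$ and $B=0$ recovers $1$-consistency. The next theorem removes the term $q/k$ and gains a factor $1/r$. Its constant is large for $\mu>3/2$, and we have not optimized it.

\begin{theorem}\label{thm:upper}
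There is an absolute constant $A$ such that, for every $\mu\ge1$, the full rule with parameter $\mu$ satisfies
\[
\ALG\le\OPT_k+A\,\frac{q^r}{r}\,n+5B .
\]
\end{theorem}
\begin{proof}
\textbf{Case 1: $\mu>3/2$.}
Every accurate victim has $y_t>K/2$. If $\hat y_t>\mu K/2$, this follows from accuracy, and otherwise from protection. Since also $y_t\ge2$, we get $y_t-1>K/4$. Consecutive greedy points are therefore more than $K/4$ apart. We also use $q^{-\mu}\le3^{3/2}<6$.

If $r<10\mu$, at most $4n/K$ greedy points stab all accurate victims. Then~\eqref{eq:account} bounds the excess by $4n/r+B$, which suffices because $q^r\ge6^{-10}$. Assume from now on that $r\ge10\mu$.

We build epochs forward from $a=1$, stopping when no accurate victim $t\ge a$ remains. Let $T$ be the smallest deadline of an accurate victim $t\ge a$. The epoch is $[a,a')$, where $a'=T+\lfloor\mu K\rfloor$, and the next epoch starts at $a'$.

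\emph{Finding $K$ survivors.}
Lemma~\ref{lem:chain} gives a tight time $s_0\in(a,T)$ at which all unprotected entries have deadlines at most $T$. Suppose that $s_i<T$ and that some protected member of $C_{s_i}$ is a victim. Its deadline is less than $T+\mu K/2$. Lemma~\ref{lem:chain} then gives a tight time $s_{i+1}\in(s_i,T+\mu K/2)$ at which all unprotected entries have deadlines less than $T+\mu K/2$. Let $s^*$ be the last time constructed in this way. All members of $C_{s_0}\cup C_{s^*}$, protected or not, have deadlines in $(a,a']$.

If $s^*<T$, all $K$ members of $C_{s^*}$ are survivors. If $s^*\ge T$, the unprotected parts of $C_{s_0}$ and $C_{s^*}$ are disjoint, and each consists of at least $K/2$ survivors. Either way, adding $s_0$ and $s^*$ to $X$ contributes at least $K$ to $G$. Different epochs contribute different survivors, because their deadline ranges are disjoint.

\emph{Stabbing the victims.}
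Put $T'=\min(T,n)$ and $D=T'-a$. Apply Lemma~\ref{lem:greedy} with target $T'$ to the accurate victims in $[a,a')$. The finite points $c_1,\dots,c_M$ stab all of them, and $c_{M-1}<T'+\mu K$. For every integer $j\ge0$ we have $T'-c_j\le q^jD+\mu$. The spacing of the points gives
\[
M+2\le j+3+\frac{4(q^jD+\mu+\mu K)}{K}\le j+10\mu+\frac{4q^jD}{K}.
\]
Choose $j=\lfloor r-10\mu\rfloor$, so that $q^j\le6^{11}q^r$. The epoch contributes at most $k(M+2)-K\le4\cdot6^{11}q^rD/r$ to~\eqref{eq:account}. The values $D$ sum to at most $n$, which completes this case.

\medskip\noindent
\textbf{Case 2: $\mu\le3/2$.}
Nothing is protected, and $q\le1/3$. Theorem~\ref{thm:basic} covers $q=0$ and $r=1$, so assume $q>0$ and $r\ge2$. Put $\lambda=\lceil K/4\rceil$ and $\Delta=\lambda/(2q)\ge3/2$. As in Theorem~\ref{thm:basic}, we work backward from the last eviction time. Let $s$ be the current tight time. By~\eqref{eq:contract},
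\begin{equation}\label{eq:far}
\text{$s$ stabs every accurate victim $t\in[s-\Delta,s)$ with $d_t\ge s+\lambda$,}
\end{equation}
since such a victim has $\nu_t\ge s-\lambda/2+(1-q)\lambda>s$.

Let $Z$ be the set of tight times $s'>s-\Delta$ for which all deadlines in $C_{s'}$ are less than $s+\lambda$. Call $s$ \emph{noisy} if $C_s$ contains at least $K/4$ inaccurate entries.

\emph{(a) $Z$ is nonempty and $s$ is not noisy.}
Let $a=\max Z$. The accurate members of $C_a\cap C_s$ have distinct next-request times in $(s,s+\lambda)$, so there are at most $\lambda-1<K/4$ of them. Hence $|C_a\cap C_s|<K/2$. If $a\ge s$, then $a<s+\lambda$ would give $|C_a\cap C_s|\ge K-(a-s)>3K/4$. Therefore $a<s$, and we take $[a,s)$ as the epoch.

By Lemma~\ref{lem:chain} and the maximality of $a$, every victim in $[a,s)$ has deadline at least $s+\lambda$. By~\eqref{eq:far}, the single point $s$ stabs all the accurate ones. The members of $C_s\setminus C_a$ are survivors lying in $[a,s)$, and there are more than $K/2\ge k$ of them. This epoch contributes at most zero to~\eqref{eq:account}.

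\emph{(b) $Z$ is empty or $s$ is noisy.}
Use the standard epoch $[a,s)$ and the set $X_j$, where $j$ is the least index with $s-c_j\le\Delta$. If $j\ge r$, then~\eqref{eq:remain} gives $\Delta<q^{j-1}D+1/2$, and so $q^jD>\lambda/3$. In that case
\[
j+1-r\le3^{j-r}\le q^{r-j}<3q^rD/\lambda .
\]
Thus $k|X_j|-K\le12q^rD/r$, whether or not $j\ge r$.

If $Z$ is empty, Lemma~\ref{lem:chain} shows that every victim $t\ge s-\Delta$ has $d_t\ge s+\lambda$. By~\eqref{eq:left} and~\eqref{eq:far}, all accurate victims of the epoch are then stabbed. If $s$ is noisy,~\eqref{eq:left} and the recurrence in Lemma~\ref{lem:greedy} leave at most $q(\Delta+1)\le K$ of them unstabbed. We charge these to the inaccurate members of $C_s$, at most four to each.

In both (a) and (b), every survivor counted and every entry charged lies in the current epoch. Summing in~\eqref{eq:account} gives $\ALG-\OPT_k\le12q^rn/r+5B$.
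\end{proof}

\paragraph{From training loss to hit rate.}
The term $B$ lets these bounds handle unbounded errors. Suppose that positive raw predictions $p_t$ satisfy $\frac1n\sum_t\ln^2(p_t/y_t)\le\varepsilon$ for a known $\varepsilon>0$, where $\infty/\infty=1$. Put $\delta=\varepsilon^{1/3}$, $\hat y_t=\max(1,\lfloor e^\delta p_t\rfloor)$ and $\mu=e^{2\delta}$. Then $q\le2\delta$, and $B\le\delta n$ by Markov's inequality. By Theorem~\ref{thm:basic}, the gap at equal cache sizes is at most $5\varepsilon^{1/3}$.

\paragraph{Robustness.}
We claim no competitive ratio for \textsc{Deadline} alone under arbitrary predictions. For $r\ge2$, one can run it at size $K-k$ next to an \textsc{LRU} cache of size $k$ and store the union. The result is $(k+1)$-competitive against $\OPT_k$~\cite{st}, and it satisfies both theorems with $r-1$ in place of $r$.

\section{The Limits of Reuse-Time Predictions}

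\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
Let $\mu>1$ and $k,r\ge1$. For every randomized online algorithm, even in the \textsc{Sync} model, there are arbitrarily long inputs on which all predictions are accurate and
\[
\E[\ALG]\ge\OPT_k+\frac{q^r}{620\,r}\,n .
\]
\end{theorem}
\begin{proof}
A \emph{filler} is a request to an item that appears only once. We define random sequences $S_i$ of deterministic length $L_i$. The sequence $S_0$ consists of $k$ new items, one \emph{central} filler, and the same $k$ items again. For $i\ge1$, put
\[
N_i=\big\lceil8Kq^{-(i-1)/2}\big\rceil,\qquad f_i=\Big\lceil\frac{L_{i-1}+2N_i}{\mu-1}\Big\rceil .
\]
Let $A_i$ be a list of $N_i$ new items. Let $R_i$ be a uniformly random $k$-element sublist, chosen independently for each $i$. Define
\[
S_i=A_i,\ \ f_i\text{ fillers},\ \ R_i,\ \ S_{i-1},\ \ A_i\setminus R_i .
\]
Then $L_i=L_{i-1}+2N_i+f_i\le\mu f_i$. We use $S_J$ with $J=r+\lfloor\mu\rfloor-1$.

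\emph{Predictions.}
Up to and including the first filler after $A_i$, every item of $A_i$ is predicted to return at the last position of $S_i$. Its true remaining time is at least $f_i$ and at most the predicted one, which is less than $L_i\le\mu f_i$. These predictions are therefore accurate. All other predictions are exact.

\emph{Hits.}
An offline cache of size $k$ keeps each $R_i$ and the $k$ items of $S_0$, for $(J+1)k$ hits. At the first filler after $A_i$, the online cache holds at most $K$ items of $A_i$, and this set is independent of $R_i$. Its expected number of hits on $R_i$ is thus at most $kK/N_i$. All its other hits come from entries stabbed by the central filler, so there are at most $K$ of them. Since $\sum_{i\ge0}q^{i/2}=\mu(1+\sqrt q)\le2\mu$, its expected total is at most $K+\mu k/4$. Its expected excess is therefore at least $(\lfloor\mu\rfloor-\mu/4)k\ge\mu k/4$.

\emph{Length.}
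We have $L_0\le3K$, $N_i\le9Kq^{-(i-1)/2}$ and $L_i\le(L_{i-1}+3N_i)/q$. Hence
\[
L_J\le q^{-J}\Big(L_0+3\sum_{i=1}^Jq^{i-1}N_i\Big)\le57\mu Kq^{-J}\le57e\,\mu Kq^{-r},
\]
where the last step uses $q^{\mu-1}\ge1/e$. The expected excess per request is at least $q^r/(228e\,r)\ge q^r/(620r)$.

Concatenate independent copies of $S_J$ on disjoint items. By averaging, some realization has the claimed excess.
\end{proof}

\begin{corollary}\label{cor:law}
Under accurate predictions, the optimal worst-case hit-rate gap on long inputs is $\Theta(q^r/r)$, with constants independent of $\mu$, $r$ and $k$. This holds for deterministic and for randomized algorithms, with or without \textsc{Sync} predictions.
\end{corollary}

Taking $\mu=2r$ in Theorem~\ref{thm:lower} shows that the optimal gap without predictions is $\Theta(1/r)$. Reaching a small gap $\delta$ then requires $\Theta(1/\delta)$ times the memory of the optimum. With accurate predictions, for $\mu\ge2$ and $\mu\delta$ below a small absolute constant, Corollary~\ref{cor:law} lowers this factor to $\Theta\big(\mu\log\frac1{\mu\delta}\big)$.

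\subsection{Following refreshed predictions}

An algorithm that always acts on its latest predictions can keep postponing its hits, and so lose the exponential decay.

\begin{proposition}\label{prop:laru}
For every $\mu>1$, \textsc{LARU} in \textsc{Sync} mode has a gap of at least $q/(3r)-o(1)$, as $n\to\infty$, on some inputs with accurate predictions.
\end{proposition}
\begin{proof}
On a miss, \textsc{LARU} evicts either the least recently used item or the item with the latest prediction in a candidate set containing that item~\cite[Algorithm 1]{laru}. Request $N=\lceil(K+1)/q\rceil\le3K/q$ items cyclically. Suppose that at a miss before the last cycle the cache holds the last $K+1$ items. Their remaining times range from $N-K-1$ to $N-1$. Predict $N$ for the oldest item and the exact value for the others. This is accurate, since $N\le\mu(N-K-1)$, and it makes \textsc{LARU} evict the oldest item. By induction, \textsc{LARU} has no hit before the last cycle. The optimum has at least $k$ hits in every cycle after the first.
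\end{proof}

\subsection{Why the guarantee is additive}

For $\mu>1$, accurate reuse times can carry no information about the order of requests. Take any sequence over a fixed set of items, ending with a fixed pass through all of them, in which consecutive requests differ. Replace its $i$th request by $b_i$ copies, where $b_i\ge(b_i+b_{i+1}+\cdots)/\mu$. Before the final pass, predict $1$ for every copy except the last of its block. For the last copy, predict the time left in the whole sequence. These predictions are accurate and reveal only the length, while the extra copies are free hits. To improve the competitive ratio, we therefore turn to a quantity that ignores repetitions.

\section{Competitive Ratios with Reuse-Distance Predictions}

The \emph{reuse distance} $\rho_t$ is the number of distinct items requested strictly between $t$ and $\nu_t$, or $\infty$ if $\nu_t=\infty$. In this section, request $t$ comes with a prediction $\hat\rho_t$, which is accurate if $\rho_t\le\hat\rho_t\le\mu\rho_t$. Again $B$ counts the inaccurate predictions. We assume that $\mu\ge2$ and $r\ge8$ are integers.

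\paragraph{Design of \textsc{HoldAndSample}.}
A bounded reuse distance does not bound how long a held entry occupies its slot. However, a long wait with few distinct items contains many repetitions, and a random sample of the items turns a fraction of these into hits. Put
\[
m=32\mu k,\qquad J=\lfloor r/(128\mu)\rfloor,\qquad h_j=2^j\lfloor K/2\rfloor,\qquad H_j=\mu h_j .
\]
The \emph{class} of entry $t$ is the least $j\in\{1,\dots,J\}$ with $\hat\rho_t\le H_j$, if there is one. Each item independently receives at most one \emph{color}, which is $j\in\{1,\dots,J\}$ with probability $m/(2H_j)=16k/h_j$. These probabilities sum to at most $1$, because $J\ge1$ implies $r\ge256$.

\paragraph{Algorithm description.}
Besides the current item, the cache stores the union of the following components, of total size at most $h_0+2mJ\le K$.
\begin{enumerate}
\item An \textsc{LRU} cache of size $h_0$. It keeps every entry with $\rho_t\le h_0$.
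\item For each $j$, a \emph{sampler} that stores the $m$ most recently requested items of color $j$.
\item For each $j$, a \emph{holder} of size $m$. At time $s$, it first removes the entry of $\sigma_s$, and every entry $t$ for which $(t,s]$ contains more than $H_j$ distinct items. Then, if entry $s-1$ has class $j$ and $\sigma_{s-1}\ne\sigma_s$, it admits that entry if there is room and \emph{rejects} it otherwise.
\end{enumerate}
Unlike \textsc{Deadline}, this algorithm needs metadata on uncached items, and we claim no $O(K)$ space bound for it.

\begin{theorem}\label{thm:dist}
For integers $\mu\ge2$ and $r\ge8$, \textsc{HoldAndSample} with parameter $\mu$ satisfies
\[
\E[\ALG]\le\Big(1+\frac{12}{r}\,2^{-r/(128\mu)}\Big)\OPT_k+B .
\]
It also satisfies $\ALG\le(1+6/r)\OPT_k$ under arbitrary predictions.
\end{theorem}
\begin{proof}
The \emph{$h$-partition} of a time window splits it, from left to right, into maximal segments with at most $h$ distinct items. Every segment except the last has exactly $h$. We construct a set $X$ for Lemma~\ref{lem:stab} that does not depend on the colors.

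\emph{Large distances.}
Take the $h_J$-partition of the whole sequence. Put into $X$ the first time of each segment except the first segment. These points stab every entry with $h_J<\rho_t<\infty$. Each segment except the last costs the optimum at least $h_J-k-1\ge h_J/2$ misses. The points therefore contribute to $k|X|$ at most
\[
\frac{2k}{h_J}\OPT_k\le\frac{6}{r}\,2^{-J}\OPT_k\le\frac{12}{r}\,2^{-r/(128\mu)}\OPT_k .
\]
Every accurate lost entry without a class has $\rho_t>h_J$, so it is stabbed. The same construction with $h_0$ in place of $h_J$ stabs all lost entries, which proves the second assertion.

\emph{Class $j$.}
Write $h=h_{j-1}$ and $H=H_j=2\mu h$. An accurate lost entry of class $j$ was rejected, because the holder keeps every accurate entry it admits. It also has $\rho_t>h$. This follows from the \textsc{LRU} component if $j=1$, and from accuracy if $j>1$.

Let $t$ be the first rejected entry of class $j$. Let $(t,t']$, with $t'\le n$, be the longest window with at most $H$ distinct items, and let its $h$-partition have $P$ segments. Add the first time of each segment, and the time $t'+1$, to $X$. These $P+1$ points stab every entry in $[t,t']$ whose reuse distance is finite and greater than $h$. Repeat with the first rejected entry of class $j$ after $t'$. Once all classes are treated, every accurate lost entry is stabbed.

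Each window supplies two groups of stabbed entries.
\begin{itemize}
\item The holder contains $m$ entries at time $t+1$, and each is kept or inaccurate. If $t'<n$, all of them leave the holder by time $t'+1$. Different windows thus supply different entries.
\item Each of the first $P-1$ segments has $h-1$ requests, other than its first, to items not yet seen in that segment. Over all these segments, at most $H$ such requests are to items not yet seen in the window. Each remaining request ends an entry that lies in the window, is stabbed by the start of the segment, and has reuse distance at most $H$. Its item has color $j$ with probability $m/(2H)$. Given this, Markov's inequality shows that with probability at least $1/2$, fewer than $m$ intervening items have color $j$. In that case sampler $j$ keeps the entry. The second group consists of the entries so kept.
\end{itemize}
The expected sum of the sizes of the two groups is at least
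\[
m+\frac{m}{4H}\big((P-1)(h-1)-H\big)\ge\frac{3m}{4}+2k(P-1)\ge2k(P+1).
\]
An entry has at most one class and its item has at most one color, so it appears in at most two groups in total. The expected number of distinct entries in all groups is therefore at least $k$ times the number of window points. Each of these entries is stabbed, and is kept or inaccurate. In Lemma~\ref{lem:stab} they cancel the cost of the window points, up to the stabbed inaccurate entries. The unstabbed lost entries are also inaccurate, so together these two losses are at most $B$.
\end{proof}

\begin{theorem}\label{thm:distlower}
Let $\mu\ge2$, and suppose that all reuse-distance predictions are accurate. Every randomized algorithm has competitive ratio at least $1+4^{-r/\mu}/(620r)$. Every deterministic algorithm has competitive ratio at least $1+1/(12r)$. Without predictions, every randomized algorithm has competitive ratio $1+\Omega(1/r)$.
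\end{theorem}
\begin{proof}
In the construction of Theorem~\ref{thm:lower}, the first request to each item of $A_i$ has reuse distance in $[f_i,L_i]$. So $L_i$ is an accurate prediction that does not depend on $R_i$. Predict all other distances exactly. The same excess follows, and $\OPT_k\le n$ gives a ratio of at least $1+q^r/(620r)$. The first claim follows from $q^\mu\ge1/4$, and the third from the choice $\mu=2r$.

For a deterministic algorithm, use $N=2K+4$ items. Request each once. Then repeatedly request the least recently requested item that the algorithm does not hold. Finish with one pass over all items, least recent first. At least $K+3$ items are always uncached, so every finite reuse distance lies in $[N/2,N]$. We can therefore predict $N$ before the final pass and $\infty$ during it. The algorithm has at most $N$ hits. Every block of $2N$ requests contains both ends of at least $N$ entries, and the optimum can keep $k$ of them in each block. The ratio is thus at least $1+k/(2N)\ge1+1/(12r)$.
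\end{proof}

\section{Related Work}

Lykouris and Vassilvitskii~\cite{lv} introduced caching with next-request predictions. Later work improved the dependence on absolute error~\cite{rohatgi,wei,sk24}, measured error by order violations~\cite{bansal}, and sharpened robustness~\cite{chen26}. Skachkov et al.~\cite{sk26} combine optimal consistency and robustness with an optimal dependence on absolute error. Their analysis of the corrector is the closest earlier result, and corresponds to the case $\mu=r=1$ of Theorem~\ref{thm:basic}. The focus on the hit-rate gap and the two prediction modes come from Chen et al.~\cite{laru}.

Resource augmentation goes back to Sleator and Tarjan~\cite{st}. Young~\cite{young} studied guarantees that disregard costs below a small fraction of the total. Our error model follows the multiplicative distortion that Azar, Leonardi and Touitou~\cite{alt} used for job sizes in scheduling. Viewing hits as a packing of intervals is classical, as is the greedy algorithm for intervals with known endpoints~\cite{fn,cl}. Lemma~\ref{lem:stab} is weak duality for that packing problem. The samplers borrow two ideas from systems work: retaining a random part of a large working set~\cite{qureshi} and sampling items by hash~\cite{shards}.

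\section{Conclusion}

For reuse times predicted to within a known factor $\mu$ and an integer memory ratio $r$, the optimal worst-case hit-rate gap is $\Theta((1-1/\mu)^r/r)$. One prediction per request attains it when the cache treats that prediction as a fixed deadline. With reuse distances and randomization, exponential convergence also holds for the competitive ratio.

These results concern unit-size items with equal miss costs, and we have not evaluated the algorithms on traces. The exact exponent for reuse distances remains open, as does the corresponding law for prefix caches with depth-dependent recomputation costs.

\end{document}
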